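# Minimisation of Quasar-Convex Functions with Random Zeroth-Order Oracles: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Farzin, Pun, Braun and Shames showed that the two-point Gaussian zeroth-order (ZO) method minimises a smooth quasar-convex function in $\mathcal O(n\epsilon^{-1})$ iterations, and a strongly quasar-convex one in $\mathcal O(n\log\epsilon^{-1})$ iterations. Their proof passes to the Gaussian smoothed objective and back, using several estimates of Nesterov and Spokoiny. We give a short, self-contained proof that instead compares three slopes of the objective along the sampled line. One recursion covers both function classes and gives smaller error terms. With a modified potential, the same recursion yields their two constrained theorems, and avoids an inequality in the original proofs that can fail under constraints.

## 1 Introduction

This note concerns the problem
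$$\min_{x\in\mathcal X}\ f(x), \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and the minimum is attained at $x^*$. The function need not be convex, and only its values are available.

Nesterov & Spokoiny (2017) analysed a ZO method for (1) that replaces the gradient by a finite difference in a Gaussian direction, with smoothing parameter $\mu$. Farzin et al. (2025) extended its guarantees from convex to $\gamma$-quasar-convex functions. This class was introduced by Hardt et al. (2018), and its first-order theory was developed by Guminov & Gasnikov (2017), Hinder et al. (2020) and Gower et al. (2021), among others. The main result of Farzin et al. (2025), their Theorem 1, states that for $\mathcal X=\mathbb R^n$ and step size $h=\frac{\gamma}{4(n+4)L}$,
$$\frac1{N+1}\sum_{k=0}^N E[f(x_k)]-f(x^*)\le\frac{4(n+4)L\|x_0-x^*\|^2}{\gamma^2(N+1)}+\frac{2(1+\gamma)\mu^2Ln}{\gamma}+\frac{\mu^2L(n+6)^3}{8(n+4)}. \tag{2}$$
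Their Theorem 2 treats strongly quasar-convex functions, and their Theorems 3 and 4 are the constrained counterparts.

The proof of (2) first shows that the smoothed function $f_\mu(x)=E[f(x+\mu u)]$ is approximately quasar-convex. It then returns from $f_\mu$ to $f$ and imports a second-moment bound for the oracle. The closest later work we know of is Gbaguidi & Hermant (2026), on an accelerated method with spherical smoothing. They streamline the first step by comparing with $f(x^*)$ in place of $f_\mu(x^*)$, but still analyse the smoothed function and transfer the result back.

Expanding the finite difference directly is also standard; see, e.g., Duchi et al. (2015). On its own, this leaves a bias term proportional to $\mu\|x_k-x^*\|$, whereas the error in (2) is quadratic in $\mu$ and independent of the distance. We combine the direct expansion with one idea from Lemma 1 of Farzin et al. (2025): applying quasar-convexity at the query point $x+\mu u$. The smoothed function is then unnecessary.

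**Contributions.**

*(i) A direct proof in the unconstrained case.* We prove Theorems 1 and 2 of Farzin et al. (2025) together, with smaller error terms. The argument consists of Lemma 1 and the expansion of a square. It uses only Taylor's inequality, one integration by parts and Gaussian moments.

*(ii) The constrained case.* The original proofs of their Theorems 3 and 4 use an inequality that does not follow from the hypotheses (Remark 2). We show that both theorems are nevertheless true.

**Outline:** Section 2 recalls the algorithm and the function classes. Section 3 states the results and compares them with the original ones, and Section 4 concludes. The lemmas are proved in Appendix A, and the theorems and corollaries in Appendix B.

**Notation:** The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $\mathrm{Proj}_{\mathcal X}$ for the projection onto $\mathcal X$ and $d_{\mathcal X}$ for its diameter. We set $\Delta(x)=f(x)-f(x^*)$ and $R=\|x_0-x^*\|$.

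## 2 Problems of Interest and Framework

For $\mu>0$, the random oracle is
$$g_\mu(x)=\frac{f(x+\mu u)-f(x)}{\mu}\,u,\qquad u\sim\mathcal N(0,I). \tag{3}$$

> **Algorithm 1** (Random Min of Farzin et al., 2025)
>
> **Input:** $x_0\in\mathcal X$, step size $h>0$, $\mu>0$, batch size $t\ge1$.
>
> **For** $k=0,1,2,\dots$:
> 1. Let $\bar g_k$ be the average of $t$ independent samples of $g_\mu(x_k)$.
> 2. Set $x_{k+1}=\mathrm{Proj}_{\mathcal X}(x_k-h\bar g_k)$.

In both definitions below, $\gamma\in(0,1]$ and $\beta\ge0$. The case $\beta=0$ is the plain notion and $\beta>0$ is the strong one.

**Definition 1 (Quasar-convexity).** The function $f$ is $(\gamma,\beta)$-quasar-convex with respect to a global minimiser $x^*$ if
$$\langle\nabla f(x),x-x^*\rangle\ge\gamma\Delta(x)+\tfrac{\gamma\beta}2\|x-x^*\|^2\qquad\forall x\in\mathbb R^n. \tag{4}$$

**Definition 2 (Proximal quasar-convexity).** Let $T(x)=\mathrm{Proj}_{\mathcal X}(x-h\nabla f(x))$. Problem (1) is proximal $(\gamma,\beta)$-quasar-convex at step size $h$ if
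$$\tfrac1h\langle x-T(x),x-x^*\rangle\ge\gamma\Delta(x)+\tfrac{\gamma\beta}2\|x-x^*\|^2\qquad\forall x\in\mathcal X. \tag{5}$$

This is Definition 2 of Farzin et al. (2025), applied to $f$ plus the indicator of $\mathcal X$ with $h$ in their set $\mathcal A$.

The following assumption is in force throughout.

**Assumption 1 (Lipschitz gradients).** There is $L>0$ with $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

## 3 Convergence Properties of Algorithm 1

Throughout this section, $N\ge0$ and $t\ge1$ are arbitrary, and
$$\rho=1-\gamma\beta h,\qquad S_N=\sum_{k=0}^N\rho^k,\qquad c_0=\gamma-2(n+4)Lh.$$

### 3.1 Unconstrained Problem

Let $\mathcal X=\mathbb R^n$. The next lemma contains everything we need about the oracle, stated in terms of $f$ itself.

**Lemma 1.** *If (4) holds, then for every $x\in\mathbb R^n$,*
$$E\langle g_\mu(x),x-x^*\rangle\ge\gamma\Delta(x)+\tfrac{\gamma\beta}2\|x-x^*\|^2-\left(1+\tfrac\gamma2\right)\mu^2Ln, \tag{6}$$
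$$E\|g_\mu(x)\|^2\le4(n+2)L\Delta(x)+\tfrac12\mu^2L^2n(n+2)(n+4). \tag{7}$$

The proof is in Appendix A. These two bounds control the change in $\|x_k-x^*\|^2$ over one iteration.

**Theorem 1.** *Suppose that (4) holds, $\rho\ge0$ and $c:=\gamma-2(n+2)Lh>0$. Put*
$$\eta=\left(1+\tfrac\gamma2\right)\mu^2Ln+\tfrac h4\mu^2L^2n(n+2)(n+4).$$
*Then the iterates of Algorithm 1 satisfy*
$$c\sum_{k=0}^N\rho^{N-k}E[\Delta(x_k)]+\frac{E\|x_{N+1}-x^*\|^2}{2h}\le\frac{\rho^{N+1}R^2}{2h}+\eta S_N. \tag{8}$$

The proof is in Appendix B. The first term on the right records the starting point. The second is the cost of using finite differences and is proportional to $\mu^2$. The two unconstrained theorems of Farzin et al. (2025) follow by substitution.

**Corollary 1.** *Suppose that (4) holds.*

*(i) If $\beta=0$ and $h=\frac{\gamma}{4(n+4)L}$, then*
$$\frac1{N+1}\sum_{k=0}^NE[\Delta(x_k)]\le\frac{4(n+4)LR^2}{\gamma^2(N+1)}+\frac{(2+\gamma)\mu^2Ln}{\gamma}+\frac{\mu^2Ln(n+2)}8. \tag{9}$$
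*In particular, (2) holds.*

*(ii) If $\beta>0$, $\rho\ge0$ and $c_0>0$, then*
$$\sum_{k=0}^N\rho^{N-k}E[\Delta(x_k)]\le\frac{\rho^{N+1}R^2}{2hc_0}+\frac{(1+\gamma/2)\mu^2Ln}{h\gamma\beta c_0}+\frac{\mu^2L^2n(n+2)(n+4)}{4\gamma\beta c_0}. \tag{10}$$

Theorem 2 of Farzin et al. (2025) is (10) with the larger factors $1+\gamma$ and $(n+6)^3$ in place of $1+\gamma/2$ and $n(n+2)(n+4)$.

For a tolerance $\epsilon>0$, choose $\mu$ so that the terms containing it sum to at most $\epsilon/2$. In case (i), the average in (9) is at most $\epsilon$ once $N+1\ge 8(n+4)LR^2/(\gamma^2\epsilon)$. In case (ii), $E[\Delta(x_N)]\le\epsilon$ once $N+1\ge(\gamma\beta h)^{-1}\log\big(R^2/(hc_0\epsilon)\big)$. With $h$ of order $1/n$, these are the rates quoted in the abstract.

**Remark 1 (Comparison with the original proof).** We keep the usual distance recursion and the use of (4) at the query point. From Nesterov & Spokoiny (2017) we keep the formula for the mean of the oracle and the splitting of the difference quotient, both derived in Appendix A. The following parts are no longer needed.

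- *The passage to $f_\mu$ and back.* The original proof applies the approximation theorem for $|f_\mu-f|$ three times: inside its Lemma 1, at $x_k$, and at $x^*$. Here one pointwise comparison of slopes, (18) below, gives both (6) and (7).
- *The imported moment inequalities.* Lemma 1 and Theorem 4 of Nesterov & Spokoiny (2017) give way to the exact Gaussian moments (17). Berahas et al. (2022) also use exact moments for this oracle.
- *A second lemma and a second proof for $\beta>0$.*
- *The Polyak–Łojasiewicz and quadratic growth conditions.* These are used in the original to bound the distance to $x^*$. For $\beta>0$, (8) gives $E\|x_{N+1}-x^*\|^2\le\rho^{N+1}R^2+2\eta/(\gamma\beta)$ directly.

### 3.2 Constrained Problem

Now let $\mathcal X$ be compact and convex. As in Farzin et al. (2025), we add a variance bound. Nothing in this subsection is needed for Section 3.1.

**Assumption 2.** $E\|g_\mu(x)-E[g_\mu(x)]\|^2\le\sigma^2$ for all $x\in\mathcal X$.

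**Remark 2.** The proofs of Theorems 3 and 4 in Farzin et al. (2025) use $\|\nabla f(x)\|^2\le2L\Delta(x)$. This can fail when $x^*$ minimises $f$ only over $\mathcal X$. Adapting one of their examples, let $\mathcal X=[0,1]^2$ and $x^*=0$. Let $f$ be smooth and compactly supported, with $f(p,q)=pq$ near $\mathcal X$. For $h\le1$ and $x=(p,q)\in\mathcal X$,
$$\langle x-T(x),x\rangle=\min\{p^2,hpq\}+\min\{q^2,hpq\}\ge hpq,$$
so (5) holds with $\gamma=1$ and $\beta=0$. At $x=(1,0)$, however, $\|\nabla f(x)\|=1$ and $\Delta(x)=0$.

We avoid this inequality by adding the objective to the potential, as Guminov & Gasnikov (2017, Theorem 1) in effect do for unconstrained gradient descent. Define
$$W(x)=\frac{\|x-x^*\|^2+2h\Delta(x)}{1+hL}.$$

**Lemma 2.** *Suppose that (5) holds and $hL\le1$. Then, on $\mathcal X$, the function $W$ is $2d_{\mathcal X}$-Lipschitz, $0\le W(x)\le\|x-x^*\|^2$, and*
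$$W(T(x))\le\rho W(x)-2h(\gamma-3Lh)\Delta(x). \tag{11}$$

The proof is in Appendix A. The lemma is deterministic, and the oracle enters only as a perturbation of $T$.

**Theorem 2.** *Suppose that (5) and Assumption 2 hold, $\rho\ge0$ and $c':=\gamma-3Lh>0$. Put $\eta'=d_{\mathcal X}\big(\sigma/\sqrt t+\mu L\sqrt n\big)$. Then*
$$c'\sum_{k=0}^N\rho^{N-k}E[\Delta(x_k)]\le\frac{\rho^{N+1}R^2}{2h}+\eta'S_N. \tag{12}$$

The proof is in Appendix B. The error $\eta'$ has a sampling part, controlled by $t$, and a bias part, controlled by $\mu$.

**Corollary 2.** *Suppose that (5) and Assumption 2 hold.*

*(i) If $\beta=0$ and $h=\frac{\gamma}{4(n+4)L}$, then*
$$\frac1{N+1}\sum_{k=0}^NE[\Delta(x_k)]\le\frac{4(n+4)LR^2}{\gamma^2(N+1)}+\frac{2d_{\mathcal X}\sigma}{\gamma\sqrt t}+\frac{2d_{\mathcal X}\mu L\sqrt n}{\gamma}. \tag{13}$$

*(ii) If $\beta>0$, $\rho\ge0$ and $c_0>0$, then*
$$\sum_{k=0}^N\rho^{N-k}E[\Delta(x_k)]\le\frac{\rho^{N+1}R^2}{2hc_0}+\frac{d_{\mathcal X}\sigma}{h\gamma\beta c_0\sqrt t}+\frac{d_{\mathcal X}\mu L\sqrt n}{h\gamma\beta c_0}. \tag{14}$$

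Theorems 3 and 4 of Farzin et al. (2025) follow. Their bounds are (13) and (14) with the larger factor $(n+3)^{3/2}/2$ in place of $\sqrt n$, plus a positive term in $\mu^2$. Their Theorem 4 formally allows $c_0=0$, but its bound is then vacuous.

## 4 Conclusions and Future Research Directions

The guarantees of Farzin et al. (2025) can be proved without analysing the smoothed objective. All four of their theorems come from one recursion, with the squared distance as the potential in the unconstrained case and $W$ in the constrained case.

The proof of Lemma 2 also shows that (5) is restrictive: if $\mathcal X$ has an interior point, it forces $\nabla f(x^*)=0$. It would be useful to have an equally short ZO analysis under (4) restricted to $\mathcal X$, the setting that Martínez-Rubio (2025) treats for first-order methods.

## A Background Material and Proofs of the Lemmas

In both appendices we translate so that $x^*=0$ and $f(x^*)=0$. Thus $\Delta=f$.

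We use three elementary facts. First, integrating Assumption 1 along a segment gives Taylor's inequality,
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2. \tag{15}$$

Second, integration by parts against the Gaussian density gives Stein's identity $E[\psi(u)u]=E[\nabla\psi(u)]$, for any $C^1$ function $\psi$ such that $\psi$ and $\nabla\psi$ grow at most polynomially. With $\psi(u)=(f(x+\mu u)-f(x))/\mu$, it reads
$$E[g_\mu(x)]=E[\nabla f(x+\mu u)]. \tag{16}$$

Third, for $v\in\mathbb R^n$,
$$E\|u\|^2=n,\qquad E\|u\|^6=n(n+2)(n+4),\qquad E\big[\langle v,u\rangle^2\|u\|^2\big]=(n+2)\|v\|^2. \tag{17}$$
The first two are moments of the $\chi^2_n$ distribution. For the last, rotate $v$ onto the first axis and use $E[u_1^2\|u\|^2]=3+(n-1)$.

**Proof of Lemma 1.** Let $y=x+\mu u$. Consider the slopes of $f$ in direction $u$ at $x$, at $y$, and along the chord between them:
$$a=\langle\nabla f(x),u\rangle,\qquad b=\langle\nabla f(y),u\rangle,\qquad D=\frac{f(y)-f(x)}\mu.$$
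By Assumption 1 and (15),
$$|b-a|\le\mu L\|u\|^2,\qquad|D-a|\le\tfrac12\mu L\|u\|^2. \tag{18}$$
In this notation, quasar-convexity (4) at $y$ says
$$\langle\nabla f(y),x\rangle\ge\gamma f(x)+\tfrac{\gamma\beta}2\|y\|^2+\mu(\gamma D-b).$$
Take expectations. By (16), the left side becomes $E\langle g_\mu(x),x\rangle$. On the right, $E\|y\|^2\ge\|x\|^2$. Since $E[a]=0$, (18) gives $E[\gamma D-b]\ge-(1+\gamma/2)\mu Ln$. This proves (6).

Next, $g_\mu(x)=Du$, and (18) gives $D^2\le2a^2+\frac12\mu^2L^2\|u\|^4$. Hence, by (17),
$$E\|g_\mu(x)\|^2\le2(n+2)\|\nabla f(x)\|^2+\tfrac12\mu^2L^2n(n+2)(n+4).$$
This proves (7), because (15) gives $0\le f\big(x-\tfrac1L\nabla f(x)\big)\le f(x)-\tfrac1{2L}\|\nabla f(x)\|^2$. ∎

**Proof of Lemma 2.** Since $0$ minimises $f$ on $\mathcal X$, we have $T(0)=0$. The projection is nonexpansive, so $\|T(x)\|\le(1+hL)\|x\|$. Then (5) gives
$$0\le h\gamma f(x)\le(2+hL)\|x\|^2\qquad\forall x\in\mathcal X.$$
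Replace $x$ by $sx$, divide by $s$, and let $s\downarrow0$. This shows that $\langle\nabla f(0),x\rangle=0$ for all $x\in\mathcal X$. By Assumption 1,
$$|\langle\nabla f(x),z-w\rangle|\le L\|x\|\,\|z-w\|\qquad\forall x,z,w\in\mathcal X. \tag{19}$$
Integrating (19) along segments shows that $f(x)\le\frac L2\|x\|^2$ on $\mathcal X$ and that $f$ is $Ld_{\mathcal X}$-Lipschitz there. As $\|\cdot\|^2$ is $2d_{\mathcal X}$-Lipschitz on $\mathcal X$, the first two claims follow.

Inequality (11) is trivial at $x=0$, so let $x\ne0$ and $z=T(x)$. The optimality condition for the projection gives
$$\|x-z\|^2\le h\langle\nabla f(x),x-z\rangle.$$
Together with (19), this yields $\|x-z\|\le hL\|x\|$, and then (5) yields $\gamma\beta\le2L$. Together with (15) and $hL\le1$, it yields $\|x-z\|^2\le2h(f(x)-f(z))$. Using this last bound and (5),
$$\begin{aligned}
\|z\|^2+2hf(z)&=\|x\|^2-2\langle x-z,x\rangle+\|x-z\|^2+2hf(z)\\
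&\le\rho\|x\|^2+2h(1-\gamma)f(x)\\
&=\rho\big(\|x\|^2+2hf(x)\big)-2h(\gamma-\gamma\beta h)f(x).
\end{aligned}$$
Finally, $\gamma-\gamma\beta h\ge\gamma-2Lh\ge(1+hL)(\gamma-3Lh)$, where the second inequality uses $\gamma\le1$. Dividing by $1+hL$ gives (11). ∎

## B Proofs of the Theorems and Corollaries

**Proof of Theorem 1.** Expand
$$\|x_{k+1}\|^2=\|x_k\|^2-2h\langle\bar g_k,x_k\rangle+h^2\|\bar g_k\|^2.$$
Averaging preserves the mean and does not increase the second moment, so (6) and (7) apply to $\bar g_k$ conditionally on $x_k$. With $V_k=E\|x_k\|^2$, we obtain
$$V_{k+1}+2hc\,E[f(x_k)]\le\rho V_k+2h\eta. \tag{20}$$
All terms are nonnegative, and they are finite by induction. Multiply by $\rho^{N-k}/(2h)$ and sum over $k=0,\dots,N$. The terms in $V_k$ telescope, leaving (8). ∎

**Proof of Corollary 1.** Drop the distance term on the left of (8), and replace $c$ by $c_0\le c$.

In case (i), we have $\rho=1$, $S_N=N+1$, $c_0=\gamma/2$ and
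$$\eta=\left(1+\tfrac\gamma2\right)\mu^2Ln+\tfrac{\gamma}{16}\mu^2Ln(n+2).$$
Dividing by $(N+1)\gamma/2$ gives (9). This implies (2), since $2+\gamma\le2(1+\gamma)$ and $n(n+2)(n+4)\le(n+6)^3$.

In case (ii), use $S_N\le1/(\gamma\beta h)$ and divide by $c_0$. ∎

**Proof of Theorem 2.** Since $c'>0$ implies $hL\le1$, Lemma 2 applies. The projection is nonexpansive and $W$ is $2d_{\mathcal X}$-Lipschitz, so
$$W(x_{k+1})\le W(T(x_k))+2hd_{\mathcal X}\|\bar g_k-\nabla f(x_k)\|.$$
Condition on $x_k$. By Assumption 2 and Jensen's inequality, the expected distance of $\bar g_k$ from its mean is at most $\sigma/\sqrt t$. By (16) and Assumption 1, that mean lies within $\mu L\,E\|u\|\le\mu L\sqrt n$ of $\nabla f(x_k)$; this bias bound also appears in Berahas et al. (2022).

Together with (11), these bounds give (20) for $V_k=E[W(x_k)]$, with $c'$ and $\eta'$ in place of $c$ and $\eta$. Summing as before, and using $V_0\le R^2$ and $V_{N+1}\ge0$, gives (12). ∎

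**Proof of Corollary 2.** In both cases $c'\ge c_0>0$, so (12) holds with $c_0$ in place of $c'$. In case (i), $S_N=N+1$ and $c_0=\gamma/2$; divide by $(N+1)\gamma/2$. In case (ii), use $S_N\le1/(\gamma\beta h)$ and divide by $c_0$. ∎
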